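# One More Observation Suffices: Polynomial-Time Stable Recovery for Every Rational Union of Affine Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Reeves showed that a signal near a finite union of affine subspaces of dimension $d$ can be stably recovered from $d+1$ random observations by exhaustive search, and asked how much of this survives when the estimator must be efficient. We show that the threshold survives for every union of rational subspaces. One matrix ensemble and one polynomial-time estimator achieve it, given only $d$ and a bound on the bit size of the subspaces. The free values may be arbitrary real numbers. The result covers vectors that are sparse in an unknown dictionary and outputs of an unknown ReLU network. An explicit matrix with $2d+1$ rows works for all signals simultaneously. Both counts are optimal. The stability constant is exponentially large, and we prove that this is necessary, with matching exponents up to a constant factor when the bit size is large and $m/d$ stays away from one. If pseudorandom generators exist, the same lower bound holds for efficient estimators that know the model.**

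## I. Introduction

An unknown vector $x\in\mathbb R^n$ is observed through $m\le n$ noisy linear measurements,

$$y=Ax+w. \tag{1}$$

We normalize the operator norm so that $\|A\|\le1$. An estimate $\hat x$ is *$C$-stable* with respect to a signal model $\mathcal U\subset\mathbb R^n$ if

$$\|\hat x-x\|\le C\big(\|w\|+\operatorname{dist}(x,\mathcal U)\big). \tag{2}$$

Reeves [1] studied the case where $\mathcal U$ is a union of $N$ affine subspaces (UAS), each with at most $d$ free values. He proved that $m>d$ Gaussian measurements give stability with high probability, with $C$ of order $N^{1/(m-d)}$ up to polynomial factors. His estimator searches over all $N$ subspaces, and his paper ends by asking to what extent efficient algorithms can do the same.

One line of work obtains efficient recovery by restricting the model. Prony's method recovers $k$-sparse vectors from $2k$ measurements [2]. Spatial coupling reaches the information dimension up to $o(n)$ measurements when the empirical distribution of the entries is known [3]. Projected gradient methods handle general unions of subspaces, given a projection oracle and a restricted isometry [4]. Generative networks [5] can be decoded when their weights are random and their layers expand [6].

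A second line uses lattice basis reduction [7], following its application to subset sum [8], [9]. A single measurement determines a vector whose entries are bounded rationals or lie in a known finite set of rationally independent numbers [10], [11]. These models have no free values. Closest to our method are the results on phase retrieval [12] and shuffled regression [13]. They eliminate a continuous unknown and use one further sample to find the signs or the permutation. In those problems the subspaces are known, and the equations are linear in the discrete unknown from the outset.

We prove three results.

- **Efficient recovery at the threshold.** For every UAS with rational coefficients, $m>d$ measurements allow stable recovery in polynomial time (Theorem 1). Neither the matrix nor the estimator depends on the subspaces. We are not aware of an earlier published polynomial-time guarantee at $m=d+1$, even for sparse vectors with arbitrary real entries.
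- **A Prony theorem for all rational models.** An explicit matrix with $2d+1$ rows, or $2d$ rows for linear subspaces, does the same for all signals at once (Theorem 2). This makes the sampling count of Lu and Do [14] algorithmic.
- **The price of efficiency.** The constant in [1] depends on the number of subspaces. Under a standard cryptographic assumption, the constant of an efficient estimator must in general depend on the number of bits in a basis instead, whatever matrix is used (Theorem 3).

## II. Main Results

Logarithms are base two, $[K]=\{1,\dots,K\}$, and $n\ge2$. For an integer $L\ge1$, let $\mathcal R(d,L)$ be the union of *all* affine subspaces

$$\mathcal V=\{z_0/q_0+Zb:\ b\in\mathbb R^d\}, \tag{3}$$

where $Z\in\mathbb Z^{n\times d}$, $z_0\in\mathbb Z^n$ and $q_0\in\mathbb Z\setminus\{0\}$ have entries of magnitude at most $2^L$. The matrix $Z$ need not have full rank. Every rational UAS with $d$ free values lies in some $\mathcal R(d,L)$, and stability with respect to a set implies stability with respect to each subset.

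Running times count bit operations. The estimator receives $y$ as a rational vector, and any rounding error is part of $w$. It is not told the noise level. Put

$$\Delta=\frac{n(d+1)}{m-d}.$$

**Theorem 1 (Efficient Stability).** *Let $0\le d<m\le n$, $L\ge1$ and $0<\delta\le1/2$. There are a random rational $m\times n$ matrix $A$ with $\|A\|\le1$ and a deterministic estimator with the following property. For each $x\in\mathbb R^n$, with probability at least $1-\delta$, inequality (2) holds for $\mathcal U=\mathcal R(d,L)$ and all $w$, where*

$$\log C\le c\,\Delta\Big(\frac{m}{m-d}\,L+\Delta\log n\Big)\log\frac2\delta \tag{4}$$

*and $c$ is an absolute constant. Sampling and estimation take time polynomial in $n$, $L$, $\log(1/\delta)$ and the bit length of $y$.*

*Proof outline:* Up to scaling, $A$ consists of an integer block $B$ and a second block $G$ with much larger entries. Call the corresponding observations $u\approx Bx$ and $s\approx Gx$. If $B$ is injective on $\mathcal V$, then $qv=M(Bv,1)$ for all $v\in\mathcal V$, for some integer $q\ne0$ and integer matrix $M$. Hence

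$$qs\approx GM(u,1). \tag{5}$$

This relation is linear in $(q,M)$, so lattice reduction finds an approximate solution. That solution may have nothing to do with $\mathcal V$. However, the randomness of $G$ ensures that *every* solution of moderate size gives an accurate estimate $M(u,1)/q$. To obtain the exponent in (4), we also show that a few additional rows in $B$ make $(q,M)$ much smaller. The full proof is in Appendices A–C. ■

The constant does not depend on the magnitudes or the precision of the free values, and they need not be generic. The estimate need not lie in the original model $\mathcal U$. For this reason the theorem is consistent with the NP-hardness of projecting onto $\mathcal U$.

The condition $m>d$ is necessary. Take $\mathcal V=\operatorname{span}(e_1,\dots,e_d)$ and its translate $\mathcal V+e_{d+1}$. If $m\le d$, then either $A$ is not injective on $\mathcal V$, or the two subspaces have the same image. Choose one of them by a fair coin and draw $x$ uniformly from a large ball in it. As the radius grows, the limiting probability of exact noiseless recovery is at most $1/2$.

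**Theorem 2 (Uniform Stability).** *Let $2d+1\le n$. A rational $(2d+1)\times n$ matrix with $\|A\|\le1$ can be constructed deterministically in time polynomial in $n$ and $L$, such that a polynomial-time estimator satisfies (2) for $\mathcal U=\mathcal R(d,L)$, all $x$ and all $w$, with $\log C$ polynomial in $n$ and $L$. If $d\ge1$ and only linear subspaces are allowed, $2d$ rows suffice.*

*Proof outline:* Both random blocks are replaced by Vandermonde matrices that are injective on every subspace of bounded dimension and bit size. The full proof is in Appendix D. ■

These counts cannot be reduced. A matrix with at most $2d$ rows has a null vector with at most $2d+1$ nonzero entries, one of which can be scaled to one. It therefore confuses a $d$-sparse vector with a different vector of the form $e_j+(d\text{-sparse})$. With at most $2d-1$ rows, it confuses two $d$-sparse vectors.

For the converse we ask much less than (2). A *scheme* is a random matrix with $\|A\|\le1$ together with an estimator. It has *constant $C$ on $\mathcal U$* if

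$$\mathbb P\big[\|\hat x-x\|\le C\sigma\sqrt m\,\big]\ge\tfrac12 \tag{6}$$

for all $x\in\mathcal U$ with $\|x\|\le2^{3L}$ and all $\sigma\in(0,1)$, where $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$. The scheme may depend on $\mathcal U$ and $\sigma$. It is *efficient* if, for each $A$ and $\sigma$, the estimator is a Boolean circuit that reads $y$ to finite precision, with size and precision polynomial in $n$ and $\log(1/\sigma)$.

**Theorem 3 (Converse).** *Let $1\le d<m\le n/20$ and $L\ge\log(100n)$.*

*(a) Every scheme with constant $C$ on $\mathcal R(d,L)$ satisfies*

$$\log C>\frac{ndL}{2(m-d)}\ge\frac{\Delta L}{4}. \tag{7}$$

*(b) Assume there are pseudorandom generators secure against polynomial-size circuits. Fix $\varepsilon>0$, and let $d,m,L$ be functions of $n$ with $L$ polynomially bounded. There are unions $\mathcal U_n\subset\mathcal R(d,L)$ of at most $2^{n^\varepsilon}$ subspaces, with bases computable from their indices in polynomial time, on which every efficient scheme satisfies (7) for all large $n$.*

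*Proof outline:* An accurate estimate identifies a randomly chosen subspace, and a volume bound limits how many subspaces can be identified. An efficient estimator must behave the same way on a pseudorandom subspace. The full proof is in Appendix E. ■

Take $\delta=1/4$ and $L\ge\Delta\log n$. In the range of Theorem 3, the exponents (4) and (7) then differ by a factor $O(m/(m-d))$. So when $m/d$ is bounded away from one, the best constant on $\mathcal R(d,L)$ is $2^{\Theta(ndL/(m-d))}$, and this order is attained in polynomial time.

For the models in part (b), exhaustive search has a constant polynomial in $n$ as soon as $m\ge2d+n^\varepsilon$ [1]. Thus the threshold of [1] can always be realized efficiently for rational models, while its constant in general cannot.

## III. Examples of Rational Models

Table I lists the parameters. In each case, Theorem 1 uses $d+1$ measurements and Theorem 2 uses at most $2d+1$.

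**TABLE I.** Signal classes contained in $\mathcal R(d,L)$.

| signal class | free values $d$ | bit size $L$ |
|---|---|---|
| $k$-sparse or $k$-valued | $k$ | $1$ |
| discrete–continuous, unknown real support of size $\ell$ | $k+\ell$ | $1$ |
| discrete–continuous, $p$-bit rational support | $k$ | $p$ |
| finite set of $p$-bit rational points | $0$ | $p$ |
| $k$-sparse in a $p$-bit dictionary | $k$ | $p$ |
| ReLU network with $k$ inputs, depth $\tau$, width $W$ | $k$ | $\lceil\tau(2p+\log(W+1))\rceil$ |

Here "$p$-bit" means that the data have a common denominator, and that the numerators and the denominator are at most $2^p$ in magnitude.

### A. Repeated values

A vector with at most $k$ distinct real values lies in the span of $k$ indicator vectors. A vector with all but $k$ entries in a set of size $\ell$ has at most $k+\ell$ distinct values. If that set is rational, it can be absorbed into the offset in (3). The first four rows of the table are the classes of [1], with rational data wherever the model specifies values.

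### B. Arbitrary dictionaries

Let $x=\Phi a$, where $a$ is real and $k$-sparse and $\Phi$ is a $p$-bit matrix with any number of columns. Then $x\in\mathcal R(k,p)$. No incoherence is required, and the estimator is not given $\Phi$. Finding a sparsest coefficient vector is NP-hard [15], but recovering $x$ does not require it.

### C. Generative networks

Consider a ReLU network whose weights and biases are multiples of $2^{-p}$ of magnitude at most $2^p$. Its width $W$ includes the input and output layers. On each activation region the network is affine. In homogeneous coordinates, $2^{p\tau}$ times this affine map is an integer matrix with entries at most $((W+1)2^{2p})^\tau$.

Each output can therefore be stably recovered in polynomial time from $k+1$ random measurements, for arbitrary and unknown weights. By comparison, inverting a known network is NP-hard [16].

## IV. Discussion

For rational models, the number of free values determines how many observations are needed even when the estimator must be efficient and does not know the model. The computational difficulty appears only in the stability constant.

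That constant is large, so the results concern very high signal-to-noise ratios. Theorem 3 shows that exponential constants are unavoidable at this level of generality, although particular models can do much better. For small $L$, the term $\Delta^2\log n$ dominates (4). Near $m=d+1$, a factor of order $d$ remains between the upper and lower exponents.

Our matrices also use rows of very different precision. We leave open whether the threshold can be reached efficiently with the i.i.d. Gaussian matrices of [1].

## Appendix A: The Estimator

We use one elementary fact repeatedly. If $a$ is uniform on $[K]^g$ and $h\in\mathbb R^g$ is fixed, then

$$\mathbb P\big[\,|\langle a,h\rangle|<\tfrac12\|h\|_\infty\big]\le1/K. \tag{8}$$

To see this, condition on every coordinate of $a$ except one where $|h_i|$ is largest. At most one value of $a_i$ satisfies the inequality.

**Lemma 1.** *Let $\Phi$ be a rational matrix with $D\ge2$ columns, let $T$ be a positive integer, and put*

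$$\mu=\min\{\|\Phi z\|: z\in\mathbb Z^D,\ z_1\ne0,\ \|z\|\le T\}.$$

*In polynomial time one can find $z\in\mathbb Z^D$ with $z_1\ne0$, $\|z\|\le2^DT$ and $\|\Phi z\|\le2^D\mu$.*

*Proof:* Scale $\Phi$ to be integral, so that $\mu=0$ or $1\le\mu\le\|\Phi e_1\|$. For each power of two $\lambda\in[2^{-D},2\|\Phi e_1\|+2]$, consider the norm

$$|z|_\lambda^2=\|z\|^2/T^2+\|\Phi z\|^2/\lambda^2 .$$

The LLL algorithm [7] finds in polynomial time a basis $b_1,\dots,b_D$ of $\mathbb Z^D$ whose Gram–Schmidt vectors satisfy $|b_j|_\lambda^2\le2^{i-1}|b_i^*|_\lambda^2$ for $j\le i$.

Let $b_j$ be the first basis vector with nonzero first coordinate. Any integer vector $z$ with $z_1\neq0$ has its last nonzero basis coefficient at some index $i\ge j$. Hence

$$|z|_\lambda\ge|b_i^*|_\lambda\ge2^{-(D-1)/2}|b_j|_\lambda .$$

It follows that $|b_j|_\lambda\le2^{D/2}$ whenever $\lambda\ge\mu$. If $\mu\ge1$, the choice $\lambda\in[\mu,2\mu)$ gives the required vector. If $\mu=0$, the choice $\lambda=2^{-D}$ gives $\|\Phi b_j\|<1$, so $\Phi b_j=0$. Among the candidates of norm at most $2^DT$, return one that minimizes $\|\Phi z\|$. ■

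Fix $B\in\mathbb Z^{k\times n}$, a set $J\subset[n]$ of size $g\ge1$, and an integer matrix $G$ with $g$ columns. Identify pairs $z=(q,M)\in\mathbb Z\times\mathbb Z^{g\times(k+1)}$ with vectors in $\mathbb Z^D$, where $D=g(k+1)+1$. Define

$$h_z(v)=qv_J-M(Bv,1).$$

**Lemma 2.** *Let $T$ be a positive integer, $S=2^DT$ and $\Gamma\ge1$. Suppose $v\in\mathbb R^n$ satisfies:*

*(i) $h_{z^*}(v)=0$ for some $z^*\in\mathbb Z^D$ with $q^*\ne0$ and $\|z^*\|\le T$;*

*(ii) $\|h_z(v)\|\le\Gamma\|Gh_z(v)\|$ for all $z\in\mathbb Z^D$ with $\|z\|\le S$.*

*Let $u,s$ be rational vectors with $\|u-Bv\|\le\eta$ and $\|s-Gv_J\|\le\eta$. From $(G,T,u,s)$ one can compute in polynomial time a vector $\hat v$ with*

$$\|\hat v-v_J\|\le3\Gamma S(1+\|G\|)\eta .$$

*Proof:* Put $\Phi z=qs-GM(u,1)$ and $\eta'=(1+\|G\|)\eta$. For every $z$,

$$\|\Phi z-Gh_z(v)\|\le\|z\|\eta'.$$

By (i), $\|\Phi z^*\|\le T\eta'$. Lemma 1 therefore returns $z=(q,M)$ with $q\ne0$, $\|z\|\le S$ and $\|\Phi z\|\le S\eta'$. Then $\|Gh_z(v)\|\le2S\eta'$, and (ii) gives $\|h_z(v)\|\le2\Gamma S\eta'$.

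Set $\hat v=M(u,1)/q$. Since $|q|\ge1$, we have $\|\hat v-v_J\|\le\|h_z(v)\|+S\eta\le3\Gamma S\eta'$. ■

Two reductions are common to Theorems 1 and 2.

*Model error.* Let $v\in\mathcal V$ be a point of $\mathcal R(d,L)$ nearest to $x$, with $\mathcal V$ as in (3). We take $A=A_0/\alpha$, where $A_0$ is integral and $\alpha\ge\|A_0\|$ is an integer. Then $\alpha y$ is within

$$\eta=\alpha\big(\|w\|+\|x-v\|\big) \tag{9}$$

of $A_0v$, so it suffices to estimate $v$.

*Offsets.* If $qZ=M_0BZ$ with $q\ne0$ and $M_0$ integral, then

$$q_0q\,v=q_0M_0Bv+(qz_0-M_0Bz_0)\qquad\text{for all }v\in\mathcal V. \tag{10}$$

The rows of (10) indexed by $J$ give condition (i).

## Appendix B: Short Integer Combinations

Cramer's rule gives a pair $(q,M_0)$ with about $dL$ bits per entry. This appendix reduces that to about $dL/t$ bits, using $20t$ additional rows. Related results on short combinations of random lattice vectors appear in [17], where the number of vectors grows with their bit size. Lemma 3 is a variant of Vinogradov's classical lemma.

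Write $\mathbb T=\mathbb R/\mathbb Z$, and let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to the nearest integer. Throughout this appendix, $P\ge\max(n,2^{27})$ is an integer, $K=P^4$ and $\epsilon=P^{-4}$.

**Lemma 3.** *Let $\beta$ be uniform on $[K]^n$. Every $f\in\mathbb T^n$ satisfies at least one of the following:*

*(I) $\mathbb P[\,|\langle\beta,f\rangle|_{\mathbb T}\le\epsilon\,]\le5/P$;*

*(II) $f=\tau+\xi$, where $\tau\in\mathbb T^n$ has order at most $P$ and $\xi\in\mathbb R^n$ has $\|\xi\|_\infty\le P^{-7}$.*

*Proof:* By Dirichlet's theorem, $f_i=a_i/p_i+\xi_i$ with $\gcd(a_i,p_i)=1$, $1\le p_i\le K$ and $|\xi_i|\le1/(p_iK)$. In the first two cases we condition on all coordinates of $\beta$ except $\beta_i$.

*Case 1: some $p_i>P$.* As $\beta_i$ runs through $p_i$ consecutive integers, the values $\langle\beta,f\rangle$ lie within $1/K$ of distinct points of a translate of $p_i^{-1}\mathbb Z/\mathbb Z$. At most $2(\epsilon+1/K)p_i+1$ of them are within $\epsilon$ of zero. At most $2K/p_i$ such runs cover $[K]$, so the probability is at most $8P^{-4}+2/P$. This gives (I).

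*Case 2: some $p_i\le P$ has $|\xi_i|>P^{-7}$.* Within a residue class of $\beta_i$ modulo $p_i$, the value moves in steps of size $p_i|\xi_i|$ through a total length less than one. It is within $\epsilon$ of an integer at most $2(2\epsilon/(p_i|\xi_i|)+1)$ times. Summing over the classes bounds the probability by $(4\epsilon P^7+2P)/K\le5/P$.

*Case 3: all $p_i\le P$ and all $|\xi_i|\le P^{-7}$.* Let $\tau=(a_i/p_i)_i$ have order $p$. If $p\le P$, then (II) holds. Suppose $p>P$. The residues $(\beta_i\bmod p_i)_i$ are within total variation distance $nP/K\le P^{-2}$ of uniform. For uniform residues, $\langle\beta,\tau\rangle$ is uniform on $p^{-1}\mathbb Z/\mathbb Z$. Also $|\langle\beta,\xi\rangle|\le P^{-2}$. The probability is therefore at most $P^{-2}+2(\epsilon+P^{-2})+1/P\le5/P$. ■

**Lemma 4.** *Let $t\ge1$, and let $F_0\subset\mathbb T^n$ be a subgroup with $|F_0|\le P^t$. Let $B_2$ have $20t$ independent rows $\beta_j$, uniform on $[K]^n$. With probability at least $1-2^{-t}$, there are $q\in[P]$ and an integer matrix $M_2$, with entries at most $P^5$ in magnitude, such that*

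$$q(I-M_2B_2)f=0\ \text{ in }\mathbb T^n\qquad\text{for all }f\in F_0 .$$

*Proof:* Write $F_0$ as a product of cyclic groups of orders $n_1,n_2,\dots$ with $n_{j+1}\mid n_j$, padding with ones. Take $q=n_{t+1}$. Then $q^{t+1}\le|F_0|$, so $q\le P$. The group $F=qF_0$ is generated by $t$ elements.

*Step 1: the points $\tau$ in (II) lie in a small group.* Let $W$ be the real span of all $\zeta\in\mathbb R^n$ with $\|\zeta\|_\infty\le P^{-6}$ whose image in $\mathbb T^n$ lies in $F$. These vectors are rational. If $t$ of them were linearly independent, their combinations with coefficients in $\{0,\dots,P\}$ would be distinct vectors of sup norm less than $1/2$. They would give $(P+1)^t$ elements of $F$, which is impossible. So the image $\overline W$ of $W$ in $\mathbb T^n$ is a torus of dimension less than $t$.

Put $F^+=F+\overline W$. The finite group $F^+/\overline W$ is generated by $t$ elements. Hence, for each prime $\ell$, at most $\ell^{2t}$ elements of $F^+$ have order $\ell$.

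Suppose $f=\tau+\xi\in F$ is as in (II), with $\tau$ of order $p$. Then $p\xi$ has image $pf\in F$, so $\xi\in W$ and $\tau\in F^+$.

*Step 2: many rows detect each large element.* We claim that with probability at least $1-2^{-t}$, every $f\in F$ with $\max_i|f_i|_{\mathbb T}>1/4$ satisfies

$$|\langle\beta_j,f\rangle|_{\mathbb T}>\epsilon\quad\text{for at least }t\text{ indices }j. \tag{11}$$

If (11) fails for an element of type (I), then at least $2t$ of the values $\langle\beta_j,f\rangle$ are within $\epsilon$ of zero. The probability that this happens for some such element is at most $P^t\,2^{20t}(5/P)^{2t}\le4^{-t}$.

For type (II), first consider $\tau'\in F^+$ of prime order $\ell\le P$. A row annihilates $\tau'$ with probability at most $1/\ell+1/K\le\ell^{-0.9}$. The probability that some such $\tau'$ is annihilated by at least $19t$ rows is at most

$$\sum_{\ell}\ell^{2t}\binom{20t}{t}\ell^{-17t}\le\sum_{\ell\ge2}(55\,\ell^{-15})^t\le4^{-t}.$$

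Exclude this event, and let $f=\tau+\xi$ be a large element of type (II). Then $\tau\ne0$, so some multiple $\tau'$ of $\tau$ has prime order. At least $t$ rows do not annihilate $\tau'$, and therefore do not annihilate $\tau$. For these rows, $|\langle\beta_j,f\rangle|_{\mathbb T}\ge P^{-1}-P^{-2}>\epsilon$. Since $2\cdot4^{-t}\le2^{-t}$, the claim follows.

*Step 3: a Fourier count.* Fix rows for which the claim holds, and fix $i\in[n]$. Let $c_1,\dots,c_{20t}$ be independent, each the difference of two independent uniform elements of $[P^5]$. Their characteristic function $\varphi(\theta)=\mathbb E\,e^{2\pi\mathrm ic_j\theta}$ satisfies

$$0\le\varphi(\theta)\le\min\{1,(2P^5|\theta|_{\mathbb T})^{-2}\}.$$

By orthogonality of characters,

$$\mathbb P\Big[e_i-\sum_jc_j\beta_j\text{ annihilates }F\Big]=\frac1{|F|}\sum_{f\in F}\cos(2\pi f_i)\prod_j\varphi(\langle\beta_j,f\rangle).$$

The term $f=0$ equals one, and all terms with $|f_i|_{\mathbb T}\le1/4$ are nonnegative. By (11), the remaining terms have total magnitude at most $P^t(2P)^{-2t}<1$. The probability is therefore positive. Take a successful vector $(c_j)$ as row $i$ of $M_2$. ■

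## Appendix C: Proof of Theorem 1

Let $t_0=\min\{d,\lfloor(m-d)/40\rfloor\}$. Set $t=t_0$ if $t_0\ge\log(3/\delta)$, and $t=0$ otherwise. Since $(d+1)/(t_0+1)\le40m/(m-d)$,

$$\frac{d+1}{t+1}=O\Big(\frac{m}{m-d}\log\frac2\delta\Big). \tag{12}$$

The matrix $A_0$ has three independent parts, with $d$, $20t$ and $r=m-d-20t\ge(m-d)/2$ rows. Their distributions depend only on $(n,m,d,L,\delta)$. All ranges below may be rounded up to powers of two, so that sampling is exact.

Fix $v\in\mathcal V$ as in (9). Delete dependent columns of $Z$, leaving $d'\le d$ columns. If $d'=0$, use $q=1$ and $M_0=0$ in Step 2.

*Step 1: coordinates on $\mathcal V$.* Let $B_1$ have $d$ rows, uniform on $[K_1]^n$ with $K_1=\lceil3n/\delta\rceil$. Let $B'$ be its first $d'$ rows, and let $U$ be an orthonormal basis of $\operatorname{span}Z$.

For each $j\le d'$, choose a unit vector in $\operatorname{span}Z$ orthogonal to the first $j-1$ rows. By (8), its inner product with row $j$ has magnitude at least $1/(2\sqrt n)$, except with probability $1/K_1$. Thus $|\det B'U|\ge(2\sqrt n)^{-d'}$ with probability at least $1-\delta/3$. Since $\|B'U\|\le nK_1$, the matrices $X=B'Z$ and $R=ZX^{-1}=U(B'U)^{-1}$ then satisfy

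$$\|R\|\le(2n^2K_1)^d,\qquad 1\le|\det X|\le H:=(n^2K_12^L)^d,\qquad RB'Z=Z.$$

*Step 2: condition (i).* If $t=0$, take $B=B_1$, $q=\det X$ and $M_0=qR$, padded with zero columns.

If $t\ge1$, let $F_0$ be the subgroup of $\mathbb T^n$ generated by the columns of $R$. Since $RX=Z$ is integral, $F_0$ is a quotient of $\mathbb Z^{d'}/X\mathbb Z^{d'}$, and so $|F_0|\le H$. Apply Lemma 4 with $P=\max\{n,2^{27},\lceil H^{1/t}\rceil\}$. With probability at least $1-\delta/3$, we obtain an integral matrix $M_1=q(I-M_2B_2)R$, and

$$qZ=M_1B'Z+qM_2B_2Z .$$

This has the form $qZ=M_0BZ$, where $B$ is $B_1$ stacked on $B_2$.

In both cases, (10) gives condition (i) for every $J$, with a bound $T$ that depends only on the parameters and satisfies

$$\log T=O\Big(\frac{d+1}{t+1}L+(d+1)\log\frac n\delta\Big). \tag{13}$$

We take $T$ large enough to bound the entries of $B$ as well.

*Step 3: condition (ii).* Partition $[n]$ into $r$ nonempty sets of size at most $\lceil n/r\rceil$. For each set, the dimension in Lemma 2 is at most

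$$D_0=\lceil n/r\rceil(d+20t+1)+1=O(\Delta).$$

Put $S_0=2^{D_0}T$ and $K_2=\lceil3n(2S_0+1)^{D_0}/\delta\rceil$. For each set $J$, append one row that vanishes outside $J$ and whose restriction $G_J$ is uniform on $[K_2]^J$.

Conditionally on $B$, the vectors $h_z(v)$ are fixed, and each $J$ contributes at most $(2S_0+1)^{D_0}$ of them. By (8) and a union bound, condition (ii) holds for all $J$ with $\Gamma=2\sqrt n$, except with probability $\delta/3$.

*Step 4: conclusion.* None of the three events depends on $w$. Take $\alpha=nK_2$ in (9), apply Lemma 2 to each $J$, and concatenate the estimates. This gives (2) with

$$\log C=O(\log K_2)=O\big(\Delta(\Delta+\log T)+\log(n/\delta)\big).$$

Substituting (12) and (13), and using $d+1\le\Delta$, yields (4). Every parameter has polynomial bit length, so the running time is polynomial. ■

## Appendix D: Proof of Theorem 2

The next lemma is an integer version of the rank-preserving construction of Gabizon and Raz [18]. For $r\le n$ and an integer $E\ge1$, let $\Psi(r,E)$ be the $r\times n$ matrix with entries $a^{ij}$, where $a=(n^2E)^r+1$.

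**Lemma 5.** *Let $Y\in\mathbb Z^{n\times k}$ have rank $k\le r$ and entries at most $E$ in magnitude. If $\Psi'$ consists of the first $k$ rows of $\Psi(r,E)$, then $\det(\Psi'Y)\ne0$.*

*Proof:* Regard $a$ as an indeterminate and expand by Cauchy–Binet. The minor of $\Psi'$ on columns $j_1<\dots<j_k$ is monic of degree $\sum_i ij_i$. Choose independent rows of $Y$ greedily, from the last row upward. The resulting index set dominates, coordinate by coordinate, every other index set with a nonzero minor of $Y$. It therefore supplies the unique term of highest degree.

So the determinant is a nonzero integer polynomial. Its coefficients are bounded by $k!(nE)^k\le(n^2E)^r$. A positive integer root must divide the lowest nonzero coefficient, so $(n^2E)^r+1$ is not a root. ■

For every $h\in\operatorname{span}Y$, we now have

$$\det(\Psi'Y)\,h=Y\operatorname{adj}(\Psi'Y)\,\Psi'h . \tag{14}$$

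The determinant is a nonzero integer, and all coefficients in (14) have bit length polynomial in $n$ and $\log E$.

Take $B=\Psi(d,2^L)$ and $J=[n]$. Apply (14) to a maximal independent set of columns of $Z$, and then apply (10). This gives condition (i) for every $v\in\mathcal R(d,L)$, with one bound $T$ of polynomial bit length.

Next let $z=(q,[M',\mu])$ have norm at most $S=2^DT$, where $\mu$ is the last column. For all $v\in\mathcal V$, the vector $h_z(v)$ lies in the column span of

$$\big[\,(qI-M'B)Z,\ \ (qI-M'B)z_0-q_0\mu\,\big].$$

This is an integer matrix with $d+1$ columns. Its entries have a bound $E$ of polynomial bit length that is independent of $z$ and $\mathcal V$. Take $G=\Psi(d+1,E)$. Applying (14) to a maximal independent set of these columns gives condition (ii) for all $v$, with $\log\Gamma$ polynomial in $n$ and $L$.

Stack $B$ and $G$ to form $A_0$. Lemma 2 and (9) finish the affine case.

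For linear subspaces, $z_0=0$, and we delete the constant coordinate from $(Bv,1)$ and $(u,1)$ throughout. The last column of the displayed matrix disappears, so $G=\Psi(d,E)$ suffices. ■

## Appendix E: Proof of Theorem 3

Set

$$Q=2^L,\quad C=Q^{nd/(2(m-d))},\quad\gamma=\frac{(2Q)^{-d}}{20},\quad\rho=\frac{\gamma}{4dQ},\quad\sigma=\frac{\rho}{2C\sqrt m}.$$

Draw $M$ uniformly from $[Q]^{(n-d)\times d}$ and, independently, $b$ uniformly from $[0,1]^d$. Let $x=(b,Mb)=Zb$. Since $Q\ge100n$, we have $\|x\|\le Q^3/2$ and $1/\sigma\le CQ^{2d+3}$. We will show that for every fixed $A$ with $\|A\|\le1$ and every estimator,

$$\mathbb P\big[\|\hat x-x\|\le\rho\big]\le0.13. \tag{15}$$

Since $C\sigma\sqrt m=\rho/2$, this rules out (6) for this or any smaller constant, and proves part (a).

We may assume that $A$ has orthonormal rows. Indeed, $A=A_1\Pi$, where $\Pi$ has $m$ orthonormal rows and $\|A_1\|\le1$. An observation for $A$ can be simulated from one for $\Pi$ by multiplying by $A_1$ and adding independent Gaussian noise of covariance $\sigma^2(I-A_1A_1^{\mathsf T})$.

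*Step 1: an accurate estimate reveals $M$.* For a nonzero integer vector $a$, we have $\mathbb P[|\langle a,b\rangle|\le\gamma]\le2\gamma$. So with probability at least $0.9$, all nonzero integer $a$ with $\|a\|_\infty<Q$ satisfy $|\langle a,b\rangle|>\gamma$.

Suppose this holds and $\|\hat x-x\|\le\rho$. Let $\hat b$ be the first $d$ coordinates of $\hat x$. For every $a\in[Q]^d$, the number $\hat x_{d+i}-\langle a,\hat b\rangle$ is within $2dQ\rho=\gamma/2$ of $\langle M_i-a,b\rangle$, where $M_i$ is row $i$ of $M$. Its magnitude is therefore uniquely minimized at $a=M_i$. Rowwise minimization defines an estimate $\hat M$, which equals $M$ in this event.

*Step 2: the observation is spread out.* Let $z_1,\dots,z_d$ be the columns of $Z$. Given $z_1,\dots,z_{j-1}$, choose a unit vector $\nu$ in the row space of $A$ that is orthogonal to them and to $e_j,\dots,e_d$. This is possible because $m>d$.

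Let $\nu'$ be the last $n-d$ coordinates of $\nu$. Orthogonality gives $|\nu_i|\le nQ\|\nu'\|_\infty$ for $i<j$, and hence $\|\nu'\|_\infty\ge n^{-3/2}Q^{-1}$. By (8), $|\langle\nu,z_j\rangle|\ge Q^{-3}$ except with probability $1/Q$.

The vector $A\nu$ is a unit vector orthogonal to $Az_1,\dots,Az_{j-1}$, and $\langle A\nu,Az_j\rangle=\langle\nu,z_j\rangle$. So with probability at least $0.99$, the parallelepiped $AZ[0,1]^d$ has $d$-dimensional volume at least $Q^{-3d}$. Call such an $M$ *regular*. Splitting $y$ into its components along and orthogonal to $\operatorname{span}AZ$ shows that, for regular $M$, the conditional density satisfies

$$p(y\mid M)\le Q^{3d}\sigma^{-(m-d)}.$$

*Step 3: a volume bound.* With probability at least $0.99$, $y$ lies in the ball of radius $Q^3$, whose volume is at most $Q^{4m}$. Therefore

$$\mathbb P\big[\hat M=M,\ M\text{ regular},\ \|y\|\le Q^3\big]\le Q^{-(n-d)d}\,Q^{4m+3d}\,\sigma^{-(m-d)}\le Q^{-nd+9md}\,C^{m-d}.$$

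Since $m\le n/20$, the right side is at most $Q^{-nd/20}\le0.01$. Adding the three exceptional probabilities gives (15).

*Part (b).* We use the familiar fact that pseudorandom strings cannot be efficiently compressed. The assumed generators exist if one-way functions secure against polynomial-size circuits exist [19], and their stretch can be made any polynomial.

Expand a seed of $\lfloor n^\varepsilon\rfloor$ bits to $(n-d)dL$ bits, and read the output as a matrix $M\in[Q]^{(n-d)\times d}$. Let $\mathcal U_n$ be the union, over all seeds, of the subspaces $\{(b,Mb):b\in\mathbb R^d\}$.

Suppose an efficient scheme has constant at most $C$ on $\mathcal U_n$ for infinitely many $n$. For each such $n$, averaging gives a fixed $A$ for which $\|\hat x-x\|\le\rho/2$ with probability at least $1/2$ over the seed, $b$ and $w$. Consider this test on a matrix $M$: sample $b$ and $w$, form $y$, run the estimator, and accept if the error is at most $3\rho/4$.

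The test can be implemented by a polynomial-size randomized circuit that stores $A$ and samples $b$ and $w$ to polynomially many bits. Indeed, $\log(1/\sigma)$ is polynomially bounded and $y$ contains Gaussian noise of level $\sigma$. With enough bits, therefore, the digits of $y$ read by the estimator agree with those of the exact experiment, and the error is computed to within $\rho/4$, except with probability $0.01$.

The test accepts a pseudorandom $M$ with probability at least $0.49$. By (15), it accepts a uniform $M$ with probability at most $0.14$. This contradicts the security of the generator. ■
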